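# Over-the-Air Convex Learning with Energy Harvesting Devices at Nearly the Cost of One Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how computation trades against transmit energy in over-the-air (OTA) federated learning. $M$ devices train a $d$-dimensional model over a phase-aligned Gaussian multiple-access channel with noise variance $\sigma^2$ and an error-free downlink. One aggregation of $n$ gradients with total transmit energy $E$ has relative error at most $\delta$, where $\delta^2=1/n+(1/n+1/M)d\sigma^2/E$. We show that the same $n$ and $E$ suffice to minimize any convex Lipschitz loss, smooth or not, to normalized error $O(\delta\log^5 n)$. No protocol beats order $\min\{1,\delta\}$ once $\delta$ exceeds a constant multiple of $1/M$.

For Bernoulli energy arrivals with known heterogeneous rates over $T$ slots, we obtain a formula for the minimax error. It is tight up to logarithms when its value exceeds the orders $1/M$ and $1/\sqrt T$. Unit batteries attain it, provided that each device expects at least logarithmically many arrivals and one arrival pays for logarithmically many gradients. For smooth, strongly convex losses with a fixed condition number and $n=o(M)$, we find the exact asymptotic error and the optimal division of energy between computation and transmission.

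**Index Terms**—Federated learning, energy harvesting, over-the-air computation, minimax rates.

## I. Introduction

Federated learning (FL) lets mobile devices (MDs) train a common model through a parameter server (PS) while their data stay local. With over-the-air (OTA) aggregation, the MDs transmit together and the channel adds their updates [1]. Aligned signals combine coherently, so each MD can transmit more quietly when more MDs take part. Computation can therefore be traded for transmit energy.

This trade matters most when both are paid for by harvested energy. Güler and Yener [2] removed the bias caused by unequal energy arrivals. Aygün, Kazemi, Gündüz and Duman [3] combined energy harvesting with OTA aggregation. They left open the effect of the battery capacity and the division of energy between computation and transmission. Related work designs scheduling rules [4] or optimizes the division for a given algorithm [5]. The converses in [6], [7] count channel uses and encode each gradient once. To our knowledge, the best trade-off over all protocols was not known.

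The obstacle is that learning is sequential. Put $a=d\sigma^2$. OTA stochastic gradient descent with $N$ rounds, $n$ gradients and energy $E$ guarantees a squared normalized error of order $1/N+aN/(nE)$ in a large network. Error $\varepsilon$ then takes $nE$ of order $a/\varepsilon^4$, whereas one aggregation of the same accuracy takes only $a/\varepsilon^2$.

Private optimization faces a parallel difficulty, and its linear methods can be run over the air. The guarantee for tree aggregation [8], [9] again translates to $a/\varepsilon^4$. The exponent 2 is reached in [10], [11], up to logarithms, when the normalized smoothness is $O(1)$. For non-smooth losses in high dimension, Menart and Nikolov [12] prove an analogue of the $\varepsilon^{-4}$ barrier when each minibatch is privatized once.

We reach the exponent 2 without smoothness and prove a converse for arbitrary interactive protocols (Theorem 1). We then treat heterogeneous arrivals and battery capacity (Theorem 2), and the exact energy split for smooth, strongly convex losses (Theorem 3). Each result is tight in the range given in its statement.

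In our scheme, an MD stores each gradient and retransmits it logarithmically many times. The PS combines the received sums so that the model follows Hamiltonian dynamics with one momentum per time scale, and channel noise serves to refresh these momenta. An entropy inequality shows that noise injected at short time scales cannot accumulate at long ones.

The ingredients come from tree aggregation [8], Hamiltonian Monte Carlo [13], the use of channel noise for sampling [14], gradient queries at a random point of a segment [15], and Jarzynski's change of variables [16]. The converse adapts fingerprinting with Beta priors [17]. Theorem 3 uses variance reduction as in [18], and its error formula parallels Gastpar's for Gaussian sensor networks [19].

Section II gives the model and Section III the scheme. Section IV contains the results, and Section V concludes. The remaining proofs are in the appendices.

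## II. System Model

### A. FL Setup

The global loss on $\mathbb R^d$ is
$$F(\theta)=\frac1M\sum_{m=1}^M F_m(\theta),\qquad F_m(\theta)=\mathbb E_{u\sim\mathcal D_m}f(\theta,u).$$
The distributions $\mathcal D_m$ are arbitrary, for example uniform on local datasets. An MD accesses its data only through *evaluations*. An evaluation returns $f(\theta,u)$ and a fixed measurable choice of subgradient, at a chosen $\theta$ and for a fresh or previously drawn sample $u$.

In each slot, MD $m$ sends $x_m\in\mathbb R^d$ at energy cost $\|x_m\|^2$, and the PS receives
$$y=\sum_m x_m+z,\qquad z\sim\mathcal N(0,\sigma^2I_d),$$
with independent noise across slots. This is the aligned channel of [1]. We do not treat the blind fading channel of [3]. The quantity $a=d\sigma^2$ is the energy needed to send one vector at 0 dB.

The downlink is error-free and costs the MDs nothing. A protocol may use arbitrary codes, local steps, memory, feedback and shared randomness. Its *error* is the worst-case value of $\mathbb EF(\hat\theta)-F^*$, where $\hat\theta$ is its output and $F^*$ is the minimum loss.

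An *$(n,E)$-protocol* uses at most $n$ evaluations and expected transmit energy at most $E$, in total and on every admissible instance. We write $R(n,E)$ for the infimum of the errors of such protocols.

Our benchmark is a single aggregation. Draw $n$ MDs uniformly with replacement, and compute one vector from a fresh sample for each draw. Each MD sends $\gamma$ times the sum of its vectors. If the vectors have second moment at most $G^2$, the expected energy is at most $\gamma^2G^2n(1+n/M)$. Setting this equal to $E$, the estimate $y/(\gamma n)$ of their mean has mean squared error at most $G^2\delta^2$, where
$$\delta^2=\frac1n+\Big(\frac1n+\frac1M\Big)\frac aE. \tag{1}$$

### B. Energy Harvesting Devices

At the start of each of $T$ slots, MD $m$ independently harvests one unit of energy with probability $\alpha_m$. The rates $\alpha_1\le\dots\le\alpha_M$ are known. Batteries start empty, and an MD can spend only what it has stored. Energy is divisible, and one evaluation costs $e_c$. A unit battery holds one unit, so every arrival fills it.

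## III. OTA FL with Energy Harvesting

The scheme minimizes a $G$-Lipschitz loss over $\Theta=\{\theta:\|\theta\|\le D\}$. Its parameters are a step budget $n$, a gain $\gamma$ and a regularization weight $\mu>0$.

At step $t$, the PS broadcasts a query $q_t$. MD $m$ stores a vector $\hat g_{m,t}$, which is zero or a positive multiple of a fresh sample subgradient at $q_t$. Section IV specifies which MDs compute. Define
$$\psi(\theta)=G\operatorname{dist}(\theta,\Theta)+\frac\mu2\|\theta\|^2,\qquad g_t=\sum_m\hat g_{m,t}+\psi'(q_t),$$
where $\psi'$ is a subgradient computed by the PS.

Let $Q=2^J$ be the largest power of two with $320H^3Q\le n$, where $H=J+1$. If there is no such $Q$, or if $Q<480H$, then $n$ is bounded by an absolute constant and the PS outputs $0$. Otherwise it runs $H$ stages of $N=320H^2Q$ steps, with
$$\eta=\frac1{\mu H^2Q^2},\qquad s=\Big(\frac{\eta H\sigma}{\gamma}\Big)^2 .$$

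The *blocks* of a stage are the sets $\{i2^j+1,\dots,(i+1)2^j\}\subseteq\{1,\dots,N\}$ with $0\le j\le J$. Each step lies in $H$ blocks. A block $I$ shorter than $Q$ is the left or right half of its parent, and $I'$ denotes the other half. Put $c_I=J-\log_2|I|$ and $g_I=\sum_{t\in I}g_t$.

When a block $I$ begins, the PS fixes a vector $w_I$ as follows.

- If $I$ is a right half, MD $m$ sends $(\gamma c_I/H)\sum_{t\in I'}\hat g_{m,t}$. The PS sets
$$w_I=-\frac{\eta H}{\gamma}\,y-\eta c_I\sum_{t\in I'}\psi'(q_t)=\zeta_I-\eta c_Ig_{I'},\qquad \zeta_I=-\frac{\eta H}{\gamma}\,z .$$
- Otherwise, the PS draws $w_I=\zeta_I\sim\mathcal N(0,sI_d)$ itself.

Thus all $\zeta_I$ are independent $\mathcal N(0,sI_d)$ vectors.

A stage starts at $\theta_0$, equal to its input plus independent $\mathcal N(0,sI_d)$ noise. With independent $U_t$ uniform on $(0,1)$, the updates are
$$v_t=\sum_{I\ni t}w_I,\qquad \theta_t=\theta_{t-1}+v_t,\qquad q_t=\theta_{t-1}+U_tv_t. \tag{2}$$
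The first input is $0$, and each stage passes the average of its queries to the next. The output $\hat\theta$ is the projection of the last average onto $\Theta$.

Suppose that $r<t$ lie in the same block of length $Q$. There is a unique right half $I\ni t$ with $r\in I'$, and exactly $c_I$ blocks contain both $r$ and $t$. Hence
$$v_t=\sum_{I\ni t}p_I(t),\qquad p_I(t)=\zeta_I-\eta\sum_{r\in I,\ r<t}g_r. \tag{3}$$
Each block therefore carries a momentum that starts as Gaussian noise and absorbs the gradients of that block. The PS knows the sum in (3) exactly, although it cannot compute all the individual terms.

## IV. Convergence Analysis

Below, $c$ and $C$ are positive absolute constants that may change between occurrences.

**Assumption 1.** Every $f(\cdot,u)$ is convex and $G$-Lipschitz on $\mathbb R^d$. The output lies in $\Theta$, and $F^*=\min_\Theta F$.

**Theorem 1.** *Under Assumption 1, for all $n\ge1$ and $E>0$,*
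$$R(n,E)\le C\,GD\,\delta\log^5(2n),$$
*and $n$ slots suffice. If $\delta\ge C/M$, then, with any number of slots,*
$$R(n,E)\ge c\,GD\min\{1,\delta\}.$$

*Proof:* We analyze the scheme under a condition that also covers energy harvesting.

**(S)** The vector $\sum_m\hat g_{m,t}$ is a subgradient at $q_t$ of a random convex function $\hat f_t$. These functions are i.i.d. and independent of the other randomness. Their mean $\hat F$ is $G$-Lipschitz. At every point, their subgradients have second moment at most $\Gamma^2$, where $\Gamma\ge G$.

Let $\Phi=\hat F+\psi$, with minimizer $\theta^\circ$ and minimum $\Phi^\circ$. It is $\mu$-strongly convex. Within a stage, write
$$\Delta_t=\mathbb E\Phi(\theta_t)-\Phi^\circ,\qquad \bar G^2=\frac1N\sum_t\mathbb E\|g_t\|^2 .$$
All iterates have finite second moments, by induction.

**Lemma 1.** *Under (S),*
$$\frac{\eta^2}{N}\sum_I|I|\,\mathbb E\|g_I\|^2\le A:=\frac{\eta\Delta_0}{40H^2}+4QH\eta^2\bar G^2+7Hds .$$

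*Proof:* Let $\tilde\zeta_I=\zeta_I-\eta g_I$ be the final momentum of block $I$.

*Conservation.* By (3), step $t$ changes the sum of the squared momenta by $-2\eta\langle g_t,v_t\rangle+H\eta^2\|g_t\|^2$. The pair $(U_t,\hat f_t)$ is independent of $(\theta_{t-1},v_t)$. Integrating along the segment from $\theta_{t-1}$ to $\theta_t$ gives $\mathbb E\langle g_t,v_t\rangle=\Delta_t-\Delta_{t-1}$. Therefore
$$\sum_I\mathbb E\big(\|\tilde\zeta_I\|^2-\|\zeta_I\|^2\big)=2\eta(\Delta_0-\Delta_N)+NH\eta^2\bar G^2. \tag{4}$$

*Volume.* Condition on the stage input and on all $(U_t,\hat f_t)$. Consider the map
$$\Psi:\big(\theta_0,(\zeta_I)_I\big)\mapsto\big(\theta_N,(\tilde\zeta_I)_I\big).$$
Step $t$ consists of two maps. The first is the shear $\theta\mapsto\theta+\sum_{I\ni t}p_I$, which preserves Lebesgue measure. The second fixes the new $\theta$ and subtracts $\eta g_t$ from each component of $p=(p_I)_{I\ni t}$. That is, it adds to $p$ a subgradient of the convex function
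$$\chi(p)=\frac{\eta}{1-U_t}\,(\hat f_t+\psi)\Big(\theta-(1-U_t)\sum_{I\ni t}p_I\Big).$$
The proximal map of $\chi$ undoes this operation and is 1-Lipschitz. Hence taking preimages does not increase Lebesgue measure. By Fubini's theorem and composition, the same holds for $\Psi$.

It follows that $\int\pi_1\circ\Psi\le1$ for every probability density $\pi_1$. Let $\pi_0$ be the Gaussian density of the initial state $X$. Then $\mathbb E[\pi_1(\Psi(X))/\pi_0(X)]\le1$, and Jensen's inequality gives
$$\mathbb E\ln\pi_1(\Psi(X))\le\mathbb E\ln\pi_0(X). \tag{5}$$

*Choice of density.* Put $\omega_I=|I|/(2Q)\le1/2$. Take $\pi_1$ to be the product of $\mathcal N(\theta^\circ,\frac{s}{\eta\mu}I_d)$ and the laws $\mathcal N(0,\frac{s}{1-\omega_I}I_d)$. Expand (5), multiply by $2s$, and remove the conditioning:
$$\sum_I\omega_I\mathbb E\|\tilde\zeta_I\|^2\le\sum_I\mathbb E\big(\|\tilde\zeta_I\|^2-\|\zeta_I\|^2\big)+\eta\mu\,\mathbb E\|\theta_N-\theta^\circ\|^2+ds\ln\frac1{\eta\mu}-ds\sum_I\ln(1-\omega_I).$$
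The second term on the right is at most $2\eta\Delta_N$, which cancels in (4). Moreover,
$$\ln\frac1{\eta\mu}\le4H,\qquad -\ln(1-\omega_I)\le2\omega_I,\qquad \sum_I|I|=NH .$$
Multiplying by $2Q/N=1/(160H^2)$ yields
$$\frac1N\sum_I|I|\,\mathbb E\|\tilde\zeta_I\|^2\le\frac{\eta\Delta_0}{80H^2}+2QH\eta^2\bar G^2+\frac52Hds .$$
The lemma follows from $\eta^2\|g_I\|^2\le2\|\zeta_I\|^2+2\|\tilde\zeta_I\|^2$. ∎

Small gradient sums at every scale force the loss to be small.

**Lemma 2.** *Under (S), for a choice of $\mu$ depending only on $n,\gamma,a,\Gamma,D$,*
$$\mathbb E\hat F(\hat\theta)-\min_\Theta\hat F\le CD\left(\frac{\Gamma\log^2(2n)}{\sqrt n}+\frac{\sqrt a\,\log^{9/2}(2n)}{\gamma n}\right).$$

*Proof:* See Appendix A. ∎

**Lemma 3.** *If $\delta\ge C/M$, there is a prior on linear losses satisfying Assumption 1 under which every $(n,E)$-protocol has expected excess loss at least $c\,GD\min\{1,\delta\}$.*

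*Proof:* See Appendix B. ∎

Lemma 3 gives the lower bound. For the upper bound, let one uniformly drawn MD evaluate one subgradient at each step. Then (S) holds with $\hat F=F$ and $\Gamma=G$.

Blocks of equal length are disjoint, so an MD drawn $k_m$ times spends at most $H\gamma^2G^2k_m^2$ on transmission. Since $\mathbb E\sum_mk_m^2\le n(1+n/M)$, we may take
$$\gamma^2=\frac{E}{HG^2n(1+n/M)}.$$
Lemma 2 now gives the stated error. At most one right half begins at each step, so $n$ slots suffice. ∎

**Remark.** Take $M\ge n$ and $E=a$. The error is $O(GD\log^5(2n)/\sqrt n)$, which is the rate of error-free links up to logarithms. Over the entire training run, the network radiates in expectation at most what one MD would need to send one vector at 0 dB.

We next impose energy causality at every MD. Put $\Lambda=\ln(2MT)$ and
$$\rho=\frac1M\max_{1\le k\le M}\min\left\{k,\ \sqrt{\frac{ke_c+a}{\alpha_kT}}\right\}. \tag{6}$$

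**Theorem 2.** *Let Assumption 1 hold, with $\alpha_1T\ge20\Lambda$ and $e_c\le1/(30\Lambda)$. With unit batteries and $T$ slots, some protocol has error at most*
$$C\,GD\,\Lambda^7\big(\rho+T^{-1/2}\big).$$
*If $\rho\ge C/M$, every $T$-slot protocol has error at least $c\,GD\rho$, even with infinite batteries and all arrivals known in advance.*

*Proof:* See Appendix C. ∎

Under these hypotheses, when $\rho\ge\max\{C/M,T^{-1/2}\}$, larger batteries improve the error by at most a polylogarithmic factor. A maximizer $k$ in (6) identifies the $k$ slowest MDs as the bottleneck.

An exact energy split requires exact constants, which we obtain for smooth losses.

**Assumption 2.** Every $f(\cdot,u)$ has an $L$-Lipschitz gradient. The loss $F$ is $\mu$-strongly convex and is minimized over $\mathbb R^d$ at $\theta^*$. Also $\frac1M\sum_m\mathbb E_{u\sim\mathcal D_m}\|\nabla f(\theta,u)\|^2\le G^2$ for $\theta\in\{0,\theta^*\}$.

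**Theorem 3.** *Replace Assumption 1 by Assumption 2, and fix $\kappa=L/\mu$. If $\delta\to0$ and $n/M\to0$, then*
$$R(n,E)=(1+o(1))\,\frac{G^2}{2\mu n}\Big(1+\frac aE\Big).$$

*Proof:* See Appendix D. ∎

**Corollary 1.** *Under Assumption 2 with fixed $\kappa$, divide a network budget $W$ in advance so that $e_cn+E\le W$. Suppose that $W/e_c=o(M)$ and $e_c/(\sqrt{W+a}-\sqrt a)^2\to0$. The least error is*
$$(1+o(1))\,\frac{G^2e_c}{2\mu\,(\sqrt{W+a}-\sqrt a)^2},$$
*and it is attained with the transmit share*
$$\frac EW=\frac1{1+\sqrt{1+W/a}} .$$

*Proof:* The function $(1+a/E)/(W-E)$ is minimized when $E^2+2aE=aW$, which gives both formulas. Theorem 3 applies to this split. To bound any other split from below, add $\vartheta W$ to each of its two budgets. Then $\delta\to0$ and Theorem 3 applies. Let $\vartheta\downarrow0$. ∎

**Remark.** The optimal transmit share does not depend on $e_c$ or on the loss. It tends to one half when $W\ll a$, and behaves as $\sqrt{a/W}$ when $W\gg a$.

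## V. Conclusions

Over an aligned Gaussian channel, convex learning needs no more computation and transmit energy than one aggregation of the same accuracy, up to logarithms. For normalized errors above order $1/M$, this is optimal among all protocols. In the ranges of Theorem 2 and Corollary 1, unit batteries are nearly as good as infinite ones, and the best energy split has a closed form.

We have not optimized the constants or logarithmic powers in Theorems 1 and 2, and we report no experiments. Blind transmitters, unknown arrival rates and the slot-limited range $\rho<T^{-1/2}$ are not settled by these results.

## Appendix A: Proof of Lemma 2

If the scheme outputs $0$ because $n$ is bounded, the claim follows from the bound $GD$ on the excess loss. Otherwise fix a stage, and let $\bar\Delta=\frac1N\sum_t\mathbb E\Phi(q_t)-\Phi^\circ$. By convexity,
$$\bar\Delta\le\frac1N\sum_t\mathbb E\langle g_t,q_t-\theta^\circ\rangle .$$

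Let $K$ be a block of length $Q$, entered at position $\theta_K$. Summation by parts gives
$$\sum_{t\in K}\langle g_t,q_t-\theta^\circ\rangle=\langle g_K,\theta_K-\theta^\circ\rangle+\sum_{t\in K}\Big\langle v_t,\ U_tg_t+\sum_{r\in K,\,r>t}g_r\Big\rangle .$$
The innermost sum equals the sum of $g_{I'}$ over the left halves $I\ni t$. Also,
$$\|\theta_K-\theta^\circ\|\le\frac1Q\sum_{t\in K}\|q_t-\theta^\circ\|+\sum_{t\in K}\|v_t\|.$$
The sum over $K$ is therefore at most
$$\sum_{t\in K}\left[\frac{\|g_K\|\,\|q_t-\theta^\circ\|}{Q}+\|v_t\|\Big(\|g_K\|+\|g_t\|+\sum_{I\ni t,\,|I|<Q}\|g_{I'}\|\Big)\right]. \tag{7}$$

Take root mean squares over the randomness and a uniform step $t$. Let $b_j$ be the root mean square of $\eta\|g_I\|$, where $I\ni t$ has length $2^j$. For $j<J$, replacing $I$ by $I'$ does not change it. Lemma 1 says that $\sum_jb_j^2\le A$, so $\sum_jb_j\le\sqrt{HA}$. We obtain the following root mean square bounds.

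- The parenthesis in (7) is at most $2\sqrt{HA}/\eta$.
- By (2), $\|v_t\|$ is at most $\sqrt{Hds}+H\sum_jb_j\le2H^{3/2}\sqrt A$.
- By strong convexity, $\|q_t-\theta^\circ\|$ is at most $\sqrt{2\bar\Delta/\mu}$.

The Cauchy–Schwarz inequality and $\eta\mu=(HQ)^{-2}$ give
$$\bar\Delta\le\frac{\sqrt A}{\eta Q}\sqrt{\frac{2\bar\Delta}\mu}+\frac{4H^2A}\eta\le\frac{\bar\Delta}2+\frac{5H^2A}{\eta}.$$
Substituting $A$,
$$\bar\Delta\le\frac{\Delta_0}4+\frac{40H\bar G^2}{\mu Q}+\frac{70H^3ds}{\eta}. \tag{8}$$

Optimality of $\theta^\circ$ implies $\mu\|\theta^\circ\|\le2G$. Hence $\|\psi'(q)\|\le3G+\mu\|q-\theta^\circ\|$, and $\bar G^2\le30\Gamma^2+6\mu\bar\Delta$. Since $Q\ge480H$, the resulting multiple of $\bar\Delta$ on the right of (8) is at most $\bar\Delta/2$.

Let $\Delta_{\rm in}$ be the expected gap of the stage input. The initial noise gives
$$\Delta_0\le\Delta_{\rm in}+2G\sqrt{ds}+\mu ds/2\le\Delta_{\rm in}+\eta G^2+2ds/\eta .$$
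Using $ds/\eta=a/(\mu\gamma^2Q^2)$, we arrive at
$$\bar\Delta\le\frac{\Delta_{\rm in}}2+\frac{CB^2}{\mu},\qquad B^2=\frac{H\Gamma^2}Q+\frac{H^3a}{\gamma^2Q^2}.$$

The average of the queries has expected gap at most $\bar\Delta$. Initially $\Phi(0)-\Phi^\circ\le2G^2/\mu$, so after $H$ stages the expected gap is at most $CB^2/\mu$.

The value of $\hat F$ at the projection of any $\theta$ onto $\Theta$ is at most $\Phi(\theta)$. Moreover, $\Phi^\circ\le\min_\Theta\hat F+\mu D^2/2$. Taking $\mu=B/D$ gives excess loss at most $CDB$. Finally, $Q\ge cn/H^3$ and $H\le\log_2(2n)$. ∎

## Appendix B: Proof of Lemma 3

Let $\Pi$ contain the channel outputs and all random seeds of the protocol. We let an evaluation reveal its whole sample. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

Consider vectors $X_1,\dots,X_M\in\{\pm1\}^d$ with independent coordinate sequences, partial sums $S_j$, and
$$\mathbb E[X_{j+1}\mid X_1,\dots,X_j]=\frac{S_j}{j+r}.$$
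For $r\ge1$, each coordinate is a Bernoulli sequence with a $\mathrm{Beta}(r/2,r/2)$ prior. We also use $r=-(M+h)$, with $h\ge1$ and $M+h$ even. This corresponds to drawing without replacement from $M+h$ balanced signs. Both laws are exchangeable, and
$$\mathbb E\|S_j\|^2=\frac{d\,j(j+r)}{r+1}.$$

Give each MD one of these vectors as its only sample. By exchangeability, we may assign $X_j$ to the $j$-th MD that makes an evaluation, breaking ties by index. Then $\Pi$ depends only on the first $k=\min\{n,M\}$ vectors. We use negative $r$ only when $k=M$. Put $S=S_k$ and $\hat S=\mathbb E[S\mid\Pi]$.

**Lemma 4.** *Every $(n,E)$-protocol satisfies*
$$\frac r{k-1+r}\,\mathbb E\|\hat S\|^2\le\frac{\sqrt{kE}}\sigma\Big(\|S-\hat S\|_{L^2}+\sqrt d\Big).$$

*Proof:* Let $X_{-j}$ denote the other $k-1$ vectors. Let $E_j$ be the expected transmit energy of the $j$-th evaluating MD, counted as zero on runs where it does not exist.

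Given the seeds, $X_{-j}$ and the past outputs, the inputs of all other MDs are determined. The chain rule and the Gaussian capacity bound give
$$I_j:=I(X_j;\Pi\mid X_{-j})\le E_j/(2\sigma^2).$$

Put $\xi_j=X_j-\mathbb E[X_j\mid X_{-j}]$. Exchangeability gives $\sum_j\xi_j=rS/(k-1+r)$. Hoeffding's lemma gives $\mathbb E[e^{\langle w,\xi_j\rangle}\mid X_{-j}]\le e^{\|w\|^2/2}$ for every fixed $w$.

Now let $w$ be a function of $(X_{-j},\Pi)$. Apply the Donsker–Varadhan inequality against the law that makes $X_j$ and $\Pi$ conditionally independent given $X_{-j}$. For every $\lambda>0$,
$$\lambda\,\mathbb E\langle w,\xi_j\rangle\le I_j+\lambda^2\mathbb E\|w\|^2/2 .$$
Take $w=\hat S-\mathbb E[S\mid X_{-j}]=\hat S-S+\xi_j$ and optimize $\lambda$. This gives
$$\mathbb E\langle\hat S,\xi_j\rangle\le\frac{\sqrt{E_j}}\sigma\Big(\|S-\hat S\|_{L^2}+\sqrt d\Big).$$
Sum over $j$, using $\sum_jE_j\le E$ and $\mathbb E\langle\hat S,S\rangle=\mathbb E\|\hat S\|^2$. ∎

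*Reduction to estimation.* Take $f(\theta,u)=-G\langle\theta,u\rangle/\sqrt d$, and let $Y$ be the network mean of $u$. The expected excess loss is at least
$$\frac{GD}{\sqrt d}\Big(\mathbb E\|Y\|-\mathbb E\big\|\mathbb E[Y\mid\Pi]\big\|\Big).$$
It is thus at least $GD\|Y\|_{L^2}/(8\sqrt d)$ whenever
$$\mathbb E\|Y\|\ge\tfrac14\|Y\|_{L^2},\qquad \big\|\mathbb E[Y\mid\Pi]\big\|_{L^2}\le\tfrac18\|Y\|_{L^2}. \tag{9}$$

In the construction above, $Y=S_M/M$. Fix one coordinate, let $Z$ be the sum of its $M$ signs, and let $Z'$ omit the first sign. The conditional variance of that sign given the others is $\tau=1-Z'^2/(M-1+r)^2$. The conditionally centered signs sum to a nonzero multiple of $Z$, as in Lemma 4. Multiplying them by $Z^3$ and by $Z$ gives
$$\frac{\mathbb EZ^4}{\mathbb EZ^2}=\frac{\mathbb E[\tau(3Z'^2+1)]}{\mathbb E\tau}\le3\,\mathbb EZ'^2+1\le13\,\mathbb EZ^2 .$$
The first inequality holds because $\tau$ decreases in $Z'^2$. The second uses $\mathbb EZ^2\ge1$, which holds for all our choices of $r$. Hölder's inequality gives $\mathbb E|Z|\ge\frac14(\mathbb EZ^2)^{1/2}$. Since $\|Y\|\ge\|Y\|_1/\sqrt d$, the first part of (9) follows.

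Put $v=\mathbb E\|S\|^2/d\ge1$. For both signs of $r$, we have $rv/(k-1+r)\ge k/2$. Lemma 4 therefore gives
$$\frac{\mathbb E\|\hat S\|^2}{\mathbb E\|S\|^2}\le4\sqrt{\frac{Ev}{ka}} .$$
The vector $\mathbb E[Y\mid X_1,\dots,X_k]$ is a fixed multiple of $S$, with $L^2$ norm at most that of $Y$. So the second part of (9) holds if $v\le2c_0ka/E$, where $c_0=2^{-17}$.

*Choice of prior.* We use three priors.

1. If $E\le c_0a$, take $r=\max\{1,kE/(c_0a)\}\le k$. Then $v\le2k^2/r\le2c_0ka/E$ and $\mathbb E\|Y\|^2\ge d/(2r)$. The excess loss is at least $cGD\min\{1,\sqrt{a/(kE)}\}$.

2. If $k=M$ and $c_0a<E\le c_0Ma/2$, put $x=c_0Ma/E\in[2,M)$. Choose an integer $h\in[x/3,x]$ with $M+h$ even, and take $r=-(M+h)$. Then $v=Mh/(M+h-1)\in[h/2,h]$ and $\mathbb E\|Y\|^2=dv/M^2$. The excess loss is at least $cGD\sqrt{a/(ME)}$.

3. For any $E$, let all MDs share the product distribution on $\{\pm1\}^d$ with mean $Y$. Take the $(1+Y_i)/2$ to be independent $\mathrm{Beta}(r/2,r/2)$ variables with $r=63n$. Then $\mathbb EY_i^2=1/(r+1)$ and $\mathbb EY_i^4\le3(\mathbb EY_i^2)^2$. Even given all $n$ samples, the posterior mean has second moment $\mathbb E\|Y\|^2/64$. Thus (9) holds, and the excess loss is at least $cGD/\sqrt n$.

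We have $\delta^2\le1/n+2a/(kE)$. In the ranges of priors 1 and 2, the better of that prior and prior 3 proves the claim. Outside these ranges, either $k=n$ and $E>c_0a$, or $k=M$ and $E>c_0Ma/2$. In both cases $\delta^2=O(1/n)$, using $\delta\ge C/M$ in the second, so prior 3 suffices. ∎

## Appendix C: Proof of Theorem 2

*Lower bound.* Let $k$ attain the maximum in (6), so that $k\ge M\rho$. Give zero loss to the MDs $m>k$, which the PS can then simulate.

By Markov's inequality, the first $k$ MDs harvest at most $E=2k\alpha_kT$ units with probability at least $1/2$. For each such arrival pattern, they run an $(n,E)$-protocol with $n=\lceil E/e_c\rceil$. For this $k$-device network, (1) gives $\delta\ge M\rho/(\sqrt3\,k)$. Lemma 3 applies because $M\rho\ge C$, and its prior does not depend on the pattern. These MDs have weight $k/M$ in $F$, so the error is at least $cGD\rho$.

*Protocol.* We may assume $\rho<1$. Put $k_0=\lfloor M\rho\rfloor$ and $\hat F=\frac1M\sum_{m>k_0}F_m$. Replacing $F$ by $\hat F$ changes the excess loss by at most $2GD\rho$. By (6),
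$$\frac{me_c+a}{\alpha_mT}\le M^2\rho^2\qquad(m>k_0). \tag{10}$$

The network idles for $\lfloor T/2\rfloor$ slots. It then runs the scheme with
$$n=\Big\lfloor\frac{T}{4\Lambda}\Big\rfloor,\qquad \gamma^2=\frac{\alpha_{k_0+1}M^2}{540\Lambda^2G^2T}.$$
At each step, MD $m>k_0$ evaluates one subgradient independently with probability
$$\nu_m=\min\{1,\alpha_m/(30e_c\Lambda)\}\ge\alpha_m,$$
and weights it by $1/(M\nu_m)$.

Each step takes one slot. The sum over a block $I'$ is then sent in $|I'|$ consecutive slots, with its amplitude divided by $\sqrt{|I'|}$. The PS adds the outputs and divides by $\sqrt{|I'|}$, which reproduces the original channel use. Since $H\le1.5\Lambda$, the run takes at most $nH\le T/2$ slots.

*Error.* Suppose first that no battery runs out. Condition (S) holds with
$$\Gamma^2=G^2\Big(1+\sum_{m>k_0}\frac1{M^2\nu_m}\Big)\le CG^2(1+\Lambda^2T\rho^2),$$
by (10) and $\sum_m1/m\le C\Lambda$. Also $\sqrt a/(\gamma n)\le CG\Lambda^2\rho$ by (10). Lemma 2 gives the claimed error.

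*Energy causality.* Put $\ell_m=\lceil4\Lambda/\alpha_m\rceil\le5\Lambda/\alpha_m\le T/4$. Consider the following events for each MD $m>k_0$:

- every $\ell_m$ consecutive slots contain an arrival;
- every $\ell_m$ consecutive steps contain at most $3\nu_m\ell_m$ of its evaluations.

A given window violates a given one of these conditions with probability at most $e^{-4\Lambda}$, by the Chernoff bound in the second case. So all the events hold with probability at least $1-1/T$.

On these events, computation in any $\ell_m$ slots costs at most $3\nu_m\ell_me_c\le1/2$. The vectors stored by MD $m$ in any $\ell_m$ consecutive steps have norms summing to at most $3G\ell_m/M$.

Fix a window of $\ell_m$ slots. A block of length at least $\ell_m$ costs at most $36\gamma^2G^2T/M^2$ per slot. For each shorter length, the blocks transmitted during the window are disjoint and lie within $2\ell_m$ consecutive steps. Together they cost at most $\gamma^2(6G\ell_m/M)^2$. The transmit energy in the window is therefore at most
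$$36H\gamma^2G^2T\ell_m/M^2\le1/2 .$$

Hence an MD never needs more than one unit after its latest arrival, and no battery runs out. If one of the events fails, an MD that lacks energy skips its task. Since $\hat\theta\in\Theta$, this adds at most $2GD/T$ to the error. ∎

## Appendix D: Proof of Theorem 3

*Upper bound.* A *pass* from a point $\theta_0$ begins with one aggregation, which returns $\nabla F(\theta_0)+\xi$. Let $\tilde\theta$ minimize $F+\langle\xi,\cdot\rangle$. Then $\nabla F(\tilde\theta)=-\xi$ and $\|\tilde\theta-\theta^*\|\le\|\xi\|/\mu$.

The PS takes $K=\lceil\kappa\ln(1/\delta)\rceil$ gradient steps of size $1/L$ on this perturbed loss. It estimates each gradient by aggregating $\nabla f(\theta_j,u)-\nabla f(\theta_0,u)$ and adding the first estimate. These differences have norm at most $L\|\theta_j-\theta_0\|$, a known quantity that sets the gain.

Give each aggregation of differences a fraction $\delta^{1/4}$ of both budgets. By (1), its relative error is at most some $\delta'=O(\delta^{3/4})$. The distances $r_j=\|\theta_j-\tilde\theta\|_{L^2}$ satisfy
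$$r_{j+1}\le(1-1/\kappa)r_j+\delta'(r_j+r_0).$$
Once $2\kappa\delta'\le1$, induction gives $r_j\le r_0$ and $r_K\le(\delta+2\kappa\delta')r_0$.

Run one pass from $0$, giving its first aggregation a fraction $\delta^{1/4}$ as well. Since $\|\theta^*\|\le G/\mu$, the result is within $O(\delta^{3/4})G/\mu$ of $\theta^*$ in $L^2$. The sample gradients there have expected second moment at most $(1+o(1))G^2$.

Run a second pass from this point, giving its first aggregation the remaining fraction $1-(2K+1)\delta^{1/4}=1-o(1)$. Then
$$\|\xi\|_{L^2}\le(1+o(1))G\delta,\qquad \|\hat\theta-\tilde\theta\|_{L^2}=O(\delta^{3/2})G/\mu .$$
Consequently,
$$\mathbb EF(\hat\theta)-F^*\le\frac{\mathbb E\|\nabla F(\hat\theta)\|^2}{2\mu}\le(1+o(1))\frac{G^2\delta^2}{2\mu}.$$
Since $n=o(M)$, we have $\delta^2=(1+o(1))(1+a/E)/n$.

*Lower bound.* Use the one-sample construction of Appendix B with $k=n$ and $r=1/\delta$. Then $r\to\infty$ and $r\le\sqrt n$. Take
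$$f(\theta,u)=\frac\mu2\Big\|\theta-\frac{Gu}{\mu\sqrt d}\Big\|^2,$$
which satisfies Assumption 2. The excess loss is $G^2/(2\mu d)$ times the squared error of an estimate of $Y=S_M/M$.

We have $\mathbb E[Y\mid X_1,\dots,X_n]=\beta S$, where $\beta=(M+r)/(M(n+r))$. Define $x\ge0$ by $\mathbb E\|S-\hat S\|^2=dnx^2$. By orthogonality, every estimate of $Y$ has mean squared error at least
$$\mathbb E\|Y-\beta S\|^2+\beta^2dnx^2=\frac{d\,r(M+r)(M-n)}{M^2(r+1)(n+r)}+\beta^2dnx^2\ge(1-o(1))\frac dn(1+x^2).$$

Substitute $\mathbb E\|\hat S\|^2=\mathbb E\|S\|^2-dnx^2$ in Lemma 4 and divide by $dn$. This gives
$$\frac r{r+1}-\frac{rx^2}n\le\sqrt{\frac Ea}\,\big(x+n^{-1/2}\big).$$
If $x^2\le a/E$, then $rx^2/n\le r\delta^2\to0$, and so $x\ge(1-o(1))\sqrt{a/E}-n^{-1/2}$. In all cases, therefore, $1+x^2\ge(1-o(1))(1+a/E)$. ∎
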